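# On the determination of compactly generated wavelet projection kernels by their diagonals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real dyadic multiresolution analysis of $L^2(\mathbb R)$ with a compactly supported generator is proved to be determined, among all such analyses, by the diagonal of its projection kernel on any set of positive measure, even after unknown increasing affine changes of both axes. In contrast, a continuum of band limited analyses have the same diagonal as the Haar kernel.

**Keywords:** Wavelet projections; Refinable functions; Variance function; Integrated squared error

## 1. Introduction

The limit laws for the integrated squared error of a linear wavelet density estimator do not depend on the wavelet. Let $\phi$ be a real orthonormal scaling function of a dyadic multiresolution analysis (MRA), and let $K(x,y)=\sum_k\phi(x-k)\phi(y-k)$ be the kernel of the projection onto $V_0$. For a sample $X_1,\dots,X_n$ from a density $f$, set
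$$f_{n,j}(x)=\frac{2^j}{n}\sum_{i=1}^nK(2^jx,2^jX_i),\qquad C_{n,j}=E\|f_{n,j}-Ef_{n,j}\|_2^2 .$$
Extending work of Zhang and Zheng (1999) and Lu (2013), Giné and Madych (2014) obtained the central limit theorem (CLT) and the law of the iterated logarithm (LIL) for $n2^{-j/2}(\|f_{n,j}-Ef_{n,j}\|_2^2-C_{n,j})$, along suitable $j=j_n$, when $f\in L^p$ for some $p>2$. The limiting variance is always $2\int f^2$. In their computation of it the wavelet enters through the diagonal
$$D(x)=K(x,x)=\int K^2(x,y)\,dy=\sum_k\phi^2(x-k),$$
a periodic function of mean one, which a Riemann–Lebesgue lemma then averages out.

The diagonal does survive in the pointwise variance and in the centering. For bounded, rapidly decaying $\phi$ and $f\in L^2$,
$$n2^{-j}\operatorname{Var}f_{n,j}(x)=f(x)D(2^jx)+o(1)\ \text{ a.e.},\qquad nC_{n,j}=2^j\!\int D(2^jx)f(x)\,dx-\|Ef_{n,j}\|_2^2. \tag{1}$$
Its maximum governs the confidence bands of Giné and Nickl (2010). For this reason $D$ was studied by Giné, Güntürk and Madych (2011) for splines, and by Bull (2013) for Daubechies wavelets and symlets.

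These works pass from the kernel to its diagonal. We ask the converse question, which we have not found in the literature: *does the diagonal determine the kernel?* Squaring and periodizing discard a great deal, and for dilation 3 the answer is no. The indicators of $[0,1]$ and of $\{\sum_{k\ge1}d_k3^{-k}:d_k\in\{0,1,5\}\}$ are orthonormal scaling functions of different triadic analyses (Gröchenig and Madych, 1992; Gröchenig and Haas, 1994), and both have $D\equiv1$.

For real dyadic MRAs with a compactly supported generator the answer turns out to be yes, in a strong form. This class contains the Haar, Daubechies, symlet, coiflet and Battle–Lemarié analyses. We prove (Theorem 2) that if two of its members satisfy
$$\tilde D(x)=\alpha D(ax+b)+\beta\quad\text{on a set of positive measure},\qquad a>0,\ \alpha\ne0, \tag{2}$$
then they coincide. Thus an arbitrarily small piece of the graph of $D$, drawn on unlabelled axes, identifies the MRA within the class. Outside the spline case, the generator is even a linear combination, on each unit interval, of magnified pieces of $D$ (Theorem 1).

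Rapid decay cannot replace compact support: there is a continuum of band limited MRAs with Schwartz scaling functions and $D\equiv1$ (Theorem 3). We leave open the case of general scaling functions with exponential decay. Section 6 draws two consequences for density estimation.

The proof of Theorem 2 has an analytic part and an algebraic part. The first shows that, splines apart, irrational $a$ or $b$ in (2) would produce an impossibly smooth function. The second shows that the Zariski closure of the group generated by the two refinement matrices contains enough translations to polarize the quadratic expression $D$.

## 2. Spaces invariant under dyadic magnification

Functions are real, and are identified when equal a.e. For $g\in L^1[0,1]$ put $R_ig(x)=g((x+i)/2)$, $i=0,1$. For a dyadic interval $I=[k2^{-r},(k+1)2^{-r}]\subset[0,1]$ put $R_Ig(x)=g((x+k)2^{-r})$. Each $R_I$ is a product of the operators $R_i$.

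Call a space of functions *invariant* if $R_0$ and $R_1$ map it into itself, and *reversible* if it is finite dimensional and each of them maps it onto itself. Every $R_I$ is a bijection of a reversible space $M$. Hence an invariant subspace $M'\subset M$ is reversible, and
$$g\in M,\quad R_Ig\in M'\quad\Longrightarrow\quad g\in M'. \tag{3}$$
Finite sums of reversible spaces are reversible. So is $\mathcal P_m$, the space of polynomials of degree less than $m$. We write $\mathcal P$ for the space of all polynomials.

**Lemma 1.** *Let $g$ belong to a reversible space $M$.*

*(i) If $g$ vanishes on a set of positive measure, then $g=0$.*

*(ii) If $g$ is $C^\infty$ on some interval, then $g$ is a polynomial.*

**Proof.** (i) Let dyadic intervals $I$ shrink to a density point of the zero set. If $g\ne0$, the functions $R_Ig/\|R_Ig\|_1$ tend to zero in measure. This contradicts the compactness of the unit sphere of $M$.

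(ii) We use the familiar argument that limits the smoothness of refinable functions. The space $M'=M\cap C^\infty[0,1]$ is invariant, and it contains $g$ by (3). On $M'/(M'\cap\mathcal P_k)$, normed by the supremum of the absolute value of the $k$th derivative, $R_0$ has norm at most $2^{-k}$. This quotient is therefore zero once $2^{-k}$ is less than the modulus of every eigenvalue of $R_0$ on $M$. ∎

The next lemma resembles the commensurability theorems for self-similar sets; see Elekes, Keleti and Máthé (2010).

**Lemma 2.** *Let $g$ and $h$ belong to reversible spaces, with $h\notin\mathcal P$, and let $a>0$. Suppose that $h(ax+b)=g(x)$ on a set $A\subset[0,1]$ of positive measure with $aA+b\subset[0,1]$. Then $a$ and $b$ are rational.*

**Proof.** Let $M$ be the sum of the two spaces and $\mathcal P_m$, with $m$ so large that $M\cap\mathcal P=\mathcal P_m$. Write $M=H\oplus\mathcal P_m$. Fix an integer $s\ge0$ with $\delta:=2^{-s}a\le1/4$. Let $\mathcal T$ be the set of $t\in[1/4,1/2]$ for which
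$$\bar h(\delta y+t)=\bar g(y),\qquad 0<y<1, \tag{4}$$
has a nonzero solution $(\bar h,\bar g)\in H\times M$.

*Step 1: $\mathcal T$ is finite.* Suppose that it accumulates at $t_0$. For $\eta\in C_c^\infty(0,1)$, the expression
$$\int\eta(y)\,[\bar h(\delta y+t)-\bar g(y)]\,dy$$
is a linear functional on $H\times M$ that depends smoothly on $t\in(0,3/4)$. The determinant of any $\dim(H\times M)$ of these functionals vanishes on $\mathcal T$, hence to infinite order at $t_0$. Their Taylor series in $\varepsilon=t-t_0$ therefore have a nonzero common null vector over the field of formal Laurent series. After multiplication by a power of $\varepsilon$, this vector is $\sum_{k\ge0}\varepsilon^k(h_k,g_k)$, with $(h_k,g_k)\in H\times M$ and $(h_0,g_0)\ne0$.

Put $u_k(y)=h_k(\delta y+t_0)$, $U=\sum_k\varepsilon^ku_k$ and $\partial=\delta^{-1}d/dy$. The null vector property says that
$$e^{\varepsilon\partial}U=\sum_k\varepsilon^kg_k$$
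as formal series whose coefficients are distributions on $(0,1)$. The operators $X=d/d\varepsilon$ and $Y=X+\partial$ commute, and $X^r(e^{\varepsilon\partial}U)=e^{\varepsilon\partial}Y^rU$. So the constant terms of $X^rU$ and $Y^rU$ are the integrable functions $r!\,u_r$ and $r!\,g_r$.

Every monomial in the expansion of $\partial^{2k-1}=(Y-X)^{2k-1}$ has degree less than $k$ either in $Y$ or in $X$. Substitute $Y=X+\partial$ in the first case and $X=Y-\partial$ in the second. This writes $\partial^{2k-1}$ as a combination of operators $\partial^lX^r$ and $\partial^lY^r$ with $l<k$.

Applying this identity to $U$ and taking constant terms, we find that $\partial^{2k-1}u_0$ is a combination of derivatives of order less than $k$ of integrable functions. Thus $\partial^ku_0$ is integrable for every $k$, and $u_0$ is smooth. By Lemma 1(ii), $h_0\in H\cap\mathcal P=\{0\}$. Then $g_0=u_0=0$, a contradiction.

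*Step 2: producing points of $\mathcal T$.* Let $x_0$ be a density point of $A$, and write
$$\delta k+2^{r-s}b=l_{r,k}+t_{r,k},\qquad l_{r,k}\in\mathbb Z,\quad 0\le t_{r,k}<1 .$$
Suppose that integers $k=k_r$ satisfy $k_r=2^rx_0+O(1)$ and $t_r:=t_{r,k_r}\in[1/4,1/2]$. We claim that every limit point of $(t_r)$ lies in $\mathcal T$.

For large $r$, the intervals $I=2^{-r}[k,k+1]$ and $J=2^{s-r}[l_{r,k},l_{r,k}+1]$ lie in $[0,1]$, and
$$(R_Jh)(\delta y+t_r)=(R_Ig)(y)$$
for $y\in(0,1)$ outside a set of measure $o(1)$. Write $R_Jh=\bar h_r+p_r$ with $\bar h_r\in H$ and $p_r\in\mathcal P_m$. By (3), $\bar h_r\ne0$. Put $\bar g_r=R_Ig-p_r(\delta\,\cdot+t_r)\in M$. The pair $(\bar h_r,\bar g_r)$ solves (4), with $t=t_r$, outside a set of measure $o(1)$. Normalizing these pairs and passing to an $L^1$ convergent subsequence proves the claim.

*Step 3.* If $\delta$ were irrational, we could choose $k_r=2^rx_0+O(1)$ with $t_r$ in any prescribed subinterval of $[1/4,1/2]$. Then $\mathcal T$ would be infinite. So $\delta$ is rational, with denominator $v$ say.

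Since $0<\delta\le1/4$, we can still choose $k_r$ as in Step 2. The points $y_r=2^{r-s}vb$ of $\mathbb R/\mathbb Z$ equal $vt_r$, so their set $\Omega$ of limit points is finite. As $2\Omega\subset\Omega$, this set consists of rationals. The distance from $y_r$ to $\Omega$ tends to zero, but it doubles at the next step whenever it is small enough. Hence it is eventually zero, and $b$ is rational. ∎

## 3. Recovering the generator from the diagonal

We call an MRA *compactly generated* if the integer translates of a real compactly supported function $\varphi$ form a Riesz basis of $V_0$. One can then choose $\varphi$ so that its translates are linearly independent and its refinement equation is finite (Ron, 1990; Lemarié, 1991). After an integer shift and a normalization,
$$\varphi(x)=\sum_{k=0}^Nc_k\varphi(2x-k),\qquad c_0c_N\ne0,\qquad\int\varphi=1,\qquad\operatorname{supp}\varphi\subset[0,N]. \tag{5}$$
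The mask $c(z)=\sum c_kz^k$ determines $\varphi$ through $\hat\varphi(\xi)=\prod_{j\ge1}\frac12c(e^{-i\xi/2^j})$. It has the following properties:

(a) $c(z)=(1+z)^Lq(z)$, where $L\ge1$, $q(-1)\ne0$ and $q(1)=2^{1-L}$;

(b) $c(z)$ and $c(-z)$ have no common zero;

(c) $q(-z)$ does not vanish identically on any nonempty finite set that is permuted by $z\mapsto z^2$.

Property (a) is standard, and (b) and (c) are the criterion of Jia and Wang (1993) for linear independence. We call any real $\varphi\in L^2$ satisfying (5) and (a)–(c) *admissible*. Put $d=\deg q$. The case $d=0$ is that of the B-spline of order $L$, that is, of the Haar and Battle–Lemarié analyses.

Let $F$ be the space of real polynomials in $z$ of degree less than $N$, and let $F_k$ consist of its elements divisible by $(1-z)^k$. Put $W=F_L$, so that $\dim W=d$. Define $\Phi:[0,1]\to F$ and $T_0,T_1:F\to F$ by
$$\Phi(x)=\sum_{k=0}^{N-1}\varphi(x+k)z^k,\qquad c(z)p(z)=(T_0p)(z^2)+z\,(T_1p)(z^2). \tag{6}$$
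These are the usual refinement matrices (Daubechies and Lagarias, 1992), and (5) reads $\Phi((x+i)/2)=T_i\Phi(x)$. Each $F_k$, $k\le L$, is invariant under both. If the elements of $W$ are divided by $(1-z)^L$, then $T_i|_W$ is given by (6) with $q$ in place of $c$.

Let $\mathcal V$ be the space of functions $\lambda\circ\Phi$ with $\lambda\in F^*$. Let $\mathcal V^2$ be the space of functions $Q\circ\Phi$ with $Q$ a quadratic form on $F$.

The next lemma is essentially known; see Lemarié (1991), Berg and Plonka (1998) and Protasov (2007). We include a proof.

**Lemma 3.** *Let $\varphi$ be admissible.*

*(i) $T_0$ and $T_1$ are invertible, and $S=T_1^{-1}T_0$ is multiplication by $z$ modulo $c(-z)$. In particular, the characteristic polynomial of $S|_W$ is proportional to $q(-z)$.*

*(ii) Every nonzero subspace invariant under $T_0$ and $T_1$ is one of $F_0,\dots,F_L$. This remains true after complexification.*

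*(iii) The map $\lambda\mapsto\lambda\circ\Phi$ is an isomorphism of $F^*$ onto $\mathcal V$. It carries $T_i^*$ to $R_i$, and $F_k^\perp$ onto $\mathcal P_k$ for $k\le L$. Moreover $\Phi(x)(1)=1$ and $\mathcal V\cap\mathcal P=\mathcal P_L$.*

**Proof.** (i) If $T_ip=0$, then $c(z)p(z)=\pm c(-z)p(-z)$. By (b), $c(-z)$ divides $p$, so $p=0$. Given $p\in F$, choose $\kappa$ so that $p_1=zp-\kappa c(-z)$ lies in $F$. Since $c(z)c(-z)$ is even, (6) gives $T_1p_1=T_0p$.

(ii) Such a subspace is invariant under $S$, so it consists of the multiples in $F$ of a proper divisor $g$ of $c(-z)$. Since $g$ divides $T_0g$ and $T_1g$, the polynomial $g(z^2)$ divides $c(z)g(z)$. By (b), every zero of $g$ then has a square root that is a zero of $g$. So squaring permutes the zeros of $g$, and also those different from 1. By (c) there are none of the latter. Hence $g$ is a constant times $(1-z)^k$, with $k\le L$.

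(iii) By (a), $\varphi$ is the convolution of the B-spline of order $L$ with a compactly supported distribution of mass one. So for $m<L$ the sum $\sum_ll^m\varphi(x+l)$ is a polynomial with leading term $(-x)^m$. This gives $\Phi(x)(1)=1$ and the assertion about $F_k^\perp$.

The smallest subspace containing almost all values of $\Phi$ is invariant under the $T_i$ and is not contained in $F_1$. It is therefore $F$, and the map is injective. By (ii), the invariant space $\mathcal V\cap\mathcal P$ is $\mathcal P_L$ or $\mathcal V$. In the second case $S^*=R_0R_1^{-1}$ is a translation acting on polynomials, hence unipotent. Then (i) gives $d=0$, so that $\mathcal V=\mathcal P_L$. ∎

Thus $\mathcal V$ and $\mathcal V^2$ are reversible, and every proper invariant subspace of $\mathcal V$ is contained in $\mathcal P_L$.

Polynomial relations on a self-affine set can be transported by the inverses of the defining maps, an idea used by Feng and Käenmäki (2018). We transport them by the whole Zariski closure $G$ of the group generated by $T_0$ and $T_1$ in $GL(F\otimes\mathbb C)$.

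We need the following facts about a complex algebraic group $G$ of matrices (Mostow, 1956; Borel, 1991). The Lie algebra $\mathfrak u$ of its unipotent radical consists of nilpotent matrices, is stable under conjugation by $G$, and satisfies $\exp\mathfrak u\subset G$. A quotient of two $G$-invariant subspaces is completely reducible if and only if $\mathfrak u$ annihilates it.

**Lemma 4.** *If $\varphi$ is admissible, then for every $w\in W$ the map $\tau_w:p\mapsto p+p(1)w$ belongs to $G$.*

**Proof.** We may assume $d\ge1$, and we complexify all spaces. By Lemma 3, the nonzero $G$-invariant subspaces form the chain $F_0\supset\dots\supset F_L=W$, and $T_i$ acts on $F_k/F_{k+1}$ as the scalar $2^{-k}$ for $k<L$. Irreducibility of the successive quotients and of $W$ gives $\mathfrak uF_k\subset F_{k+1}$ for $k<L$, and $\mathfrak uW=0$. The quotient $F_k/\mathfrak uF_k$ is completely reducible and its invariant subspaces form a chain, so it is irreducible. Hence
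$$\mathfrak uF_k=F_{k+1}\quad(k<L),\qquad\mathfrak uW=0. \tag{7}$$

The group $G$ acts on $(F/W)^*=\mathcal P_L$ by affine substitutions, since these form an algebraic group containing $R_0$ and $R_1$. Its unipotent elements act by translations. Therefore
$$\mathfrak n=\{Y\in\mathfrak u:YF\subset W\}$$
has codimension at most one in $\mathfrak u$.

Suppose that $\mathfrak n=0$. Since $\mathfrak u\ne0$ by (7), we have $L\ge2$ and $\mathfrak u=\mathbb CX$ for some $X$. Each $T_iXT_i^{-1}$ is a multiple of $X$. As $X$ maps $F_0/F_1$ onto $F_1/F_2$, the multiple is $X/2$ for both values of $i$. So $S$ commutes with $X$. Now $S$ is the identity on $F_{L-1}/W$, while $XF_{L-1}=W$ and $XW=0$. It follows that $S$ is the identity on $W$. This contradicts Lemma 3(i), because $q(-1)\ne0$.

So $\mathfrak n\ne0$. Let $k\in\{1,\dots,L\}$ be least such that $YF_k=0$ for some nonzero $Y\in\mathfrak n$. If $k\ge2$, then $YF_{k-1}\ne0$, and (7) provides $X\in\mathfrak u$ with $YX\ne0$. As $XY=0$, we have $YX=[Y,X]\in\mathfrak n$. But $YXF_{k-1}=0$, contrary to minimality.

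Thus $k=1$, and $Y$ has the form $Y_w:p\mapsto p(1)w$ with $0\ne w\in W$. Since $T_iY_wT_i^{-1}=Y_{T_iw}$ and $W$ is irreducible, $Y_w\in\mathfrak u$ for every $w\in W$. Finally $Y_w^2=0$, so $\tau_w=\exp Y_w\in G$. ∎

**Proposition 1.** *Let $\varphi$ be admissible and let $Q$ be a quadratic form on $F$.*

*(i) If $Q\circ\Phi=0$, then for almost every $x$ we have $Q(\Phi(x)+w)=0$ for all $w\in W$.*

*(ii) If $Q|_W\ne0$, then every invariant subspace of $\mathcal V^2$ that contains $Q\circ\Phi$ contains $\mathcal V$.*

**Proof.** Let $M\subset\mathcal V^2$ be invariant and contain $Q\circ\Phi$. The forms $Q'$ with $Q'\circ\Phi\in M$ make up a finite dimensional space that is stable under composition with $T_0$ and $T_1$. The stabilizer of its complexification is an algebraic group, so it contains $G$. By Lemma 4,
$$Q(\Phi+w)=Q\circ\tau_w\circ\Phi\in M\qquad(w\in W).$$
Taking $M=\{0\}$ gives (i), first for a countable dense set of $w$ and then for all $w$.

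For (ii), choose $w$ with $Q(w)\ne0$. The linear functional $\lambda(p)=Q(p+w)-Q(p-w)$ does not vanish on $W$. So $\lambda\circ\Phi$ lies in $M\cap\mathcal V$ but not in $\mathcal P_L$, and Lemma 3 gives $M\cap\mathcal V=\mathcal V$. ∎

The projection kernel of a compactly generated MRA is $\sum_{k,l}\gamma_{k-l}\varphi(x+k)\varphi(y+l)$, where $(\gamma_{k-l})$ is the inverse of the Gram matrix of the translates. Hence
$$D=Q\circ\Phi\ \text{ on }[0,1],\quad\text{with $Q$ positive definite}. \tag{8}$$

**Theorem 1.** *Consider a compactly generated MRA that is not a spline analysis, and a dyadic interval $I\subset[0,1]$. Each of the functions $\varphi(x+k)$, $0\le x\le1$, is a finite linear combination of functions $R_JD$ with $J\subset I$ dyadic.*

**Proof.** These functions $R_JD$ span an invariant subspace of $\mathcal V^2$. It contains $D$ by (3). By (8) and Proposition 1(ii), it contains $\mathcal V$. ∎

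## 4. The uniqueness theorem

The coefficients in Theorem 1 depend on $\varphi$, so we must still exclude that the pieces of one function produce two different generators. Objects attached to a second generator carry a tilde.

**Proposition 2.** *Let $\varphi,\tilde\varphi$ be admissible, and let $Q_1,Q_2$ be quadratic forms on $F,\tilde F$ with $Q_1|_W\ne0$ and $Q_2|_{\tilde W}\ne0$. If $Q_1\circ\Phi=Q_2\circ\tilde\Phi$, then $\varphi=\tilde\varphi$.*

**Proof.** Proposition 1(ii), applied to $\mathcal V^2\cap\tilde{\mathcal V}^2$, gives $\tilde{\mathcal V}\subset\mathcal V^2$. Consider the invariant spaces
$$M_{-1}=\mathcal P,\qquad M_k=\mathcal P+\mathcal V+x\mathcal V+\dots+x^k\mathcal V .$$
If some element of $\tilde{\mathcal V}$ equals $Q'\circ\Phi$ with $Q'|_W\ne0$, then $\mathcal V\subset\tilde{\mathcal V}$ by the same proposition, and so $\tilde{\mathcal V}=\mathcal V$ by Lemma 3. Otherwise every element of $\tilde{\mathcal V}$ comes from a form that vanishes on $W$. Such a form is a sum of products $\lambda\lambda'$ with $\lambda\in W^\perp$ and $\lambda'\in F^*$. In both cases $\tilde{\mathcal V}\subset M_{L-1}$.

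Let $k\ge0$ be least with $\tilde{\mathcal V}\subset M_k$. Then $\tilde{\mathcal V}\cap M_{k-1}=\mathcal P_{\tilde L}$, and we have maps
$$\tilde{\mathcal V}/\mathcal P_{\tilde L}\longrightarrow M_k/M_{k-1}\longleftarrow\mathcal V/\mathcal P_L .$$
The first is induced by inclusion. It is injective and commutes with the $R_i$. The second is multiplication by $x^k$. It is surjective and carries $2^{-k}R_i$ to $R_i$. Since $\mathcal V/\mathcal P_L\cong W^*$ is irreducible and $\tilde{\mathcal V}/\mathcal P_{\tilde L}\cong\tilde W^*$ is nonzero, both maps are bijective. So the pairs
$$(\tilde T_0,\tilde T_1)|_{\tilde W}\quad\text{and}\quad(2^{-k}T_0,2^{-k}T_1)|_W$$
are simultaneously similar.

In particular $\tilde S|_{\tilde W}$ and $S|_W$ have the same characteristic polynomial. By Lemma 3(i) and (a), $\tilde q=2^{L-\tilde L}q$. Consequently $\tilde T_0|_{\tilde W}$ is also similar to $2^{L-\tilde L}T_0|_W$, and comparing determinants gives $\tilde L=L+k\ge L$. By symmetry $\tilde L=L$. Hence $\tilde c=c$. ∎

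Rational values of $a$ and $b$ will be handled by passing to a common finer grid.

**Lemma 5.** *Let $\varphi$ be admissible, let $m=2^su$ be a positive integer with $u$ odd, and let $k\in\{0,\dots,m-1\}$. There is an admissible $\varphi^{[u]}$ with mask $(1+z)^Lq(z^u)$, and a linear map $B:F^{[u]}\to F$ such that*
$$\Phi\Big(\frac{y+k}{m}\Big)=B\,\Phi^{[u]}(y)\quad(0\le y\le1),\qquad BW^{[u]}=W .$$

**Proof.** The new mask $c^{[u]}$ satisfies (a). It satisfies (b) because it divides $c(z^u)$ and $u$ is odd. It satisfies (c) because the $u$th powers of a finite set permuted by squaring form another such set.

Let $\varphi^{[u]}$ be the compactly supported distribution of mass one with this mask, and put $\rho(z)=((1+z+\dots+z^{u-1})/u)^L=\sum_l\rho_lz^l$. Then $c(z^u)\rho(z)=c^{[u]}(z)\rho(z^2)$. Telescoping in the infinite product gives
$$u^{-1}\varphi(y/u)=\sum_l\rho_l\,\varphi^{[u]}(y-l).$$
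Since $\rho_0\ne0$, this can be solved from left to right, expressing $\varphi^{[u]}$ as a locally finite combination of translates of $\varphi(\cdot/u)$. So $\varphi^{[u]}\in L^2$, and it is admissible. The same identity and $s$ applications of (5) show that $\varphi(y/m)$ is a finite combination of integer translates of $\varphi^{[u]}$. This gives $B$.

By Lemma 3(iii), a functional $\lambda\in F^*$ annihilates $BW^{[u]}$ exactly when $\lambda\circ\Phi$ is a polynomial on $[k/m,(k+1)/m]$. By Lemmas 1(ii) and 3(iii), this happens exactly when $\lambda$ annihilates $W$. ∎

**Theorem 2.** *Let $D$ and $\tilde D$ be the diagonals of two compactly generated MRAs. Suppose that*
$$\tilde D(x)=\alpha D(ax+b)+\beta$$
*on a set of positive measure, where $a>0$, $\alpha\ne0$ and $b,\beta\in\mathbb R$. Then the two MRAs coincide. If $\beta=0$, then $\alpha=1$. If $\beta=0$ and $L\ge2$, then also $a=1$ and $b\in\mathbb Z$.*

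**Proof.** By periodicity, after changing $b$ by an element of $a\mathbb Z+\mathbb Z$, we may assume that the identity holds on a set $A\subset[0,1]$ of positive measure with $aA+b\subset[0,1]$. With $Q$ as in (8), put
$$\mu(x)=\min_{w\in W}Q(\Phi(x)+w).$$
This is a positive definite form on $F/W$ evaluated at the class of $\Phi(x)$. In a suitable basis that class has coordinates $1,x,\dots,x^{L-1}$. So $\mu$ is a polynomial of degree $2L-2$, positive on all of $\mathbb R$. We shall show that $\tilde\varphi=\varphi$ and that, as polynomials,
$$\mu(x)=\alpha\mu(ax+b)+\beta. \tag{9}$$

Suppose first that one of $d,\tilde d$ is zero. The corresponding diagonal is a polynomial on $[0,1]$. So is the other one, by Lemma 1(i), and Theorem 1 gives $d=\tilde d=0$. Then $D=\mu$ and $\tilde D=\tilde\mu$ on $[0,1]$. Comparing degrees gives $L=\tilde L$, whence $\tilde\varphi=\varphi$ and (9).

Now let $d,\tilde d\ge1$. By Theorem 1, $D$ is not a polynomial on $[0,1]$, so $a$ and $b$ are rational by Lemma 2. Choose a positive integer $m$ such that $\tilde m=ma$ and $mb$ are integers. Some interval $[\tilde k/\tilde m,(\tilde k+1)/\tilde m]$, with $0\le\tilde k<\tilde m$, meets $A$ in positive measure. On it write
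$$x=\frac{y+\tilde k}{\tilde m},\qquad ax+b=\frac{y+k}{m},\qquad 0\le y\le1 .$$
Here $k=\tilde k+mb$, and $0\le k<m$ because $aA+b\subset[0,1]$.

Let $u$ and $v$ be the odd parts of $m$ and $\tilde m$, and take $B,\tilde B$ from Lemma 5. Define forms on $F^{[u]}$ and $\tilde F^{[v]}$ by
$$Q_1(p)=\alpha Q(Bp)+\beta p(1)^2,\qquad Q_2(p)=\tilde Q(\tilde Bp).$$
Since $Q$ and $\tilde Q$ are definite, the restrictions of $Q_1$ and $Q_2$ to $W^{[u]}$ and $\tilde W^{[v]}$ have ranks $d$ and $\tilde d$. The functions $Q_1\circ\Phi^{[u]}$ and $Q_2\circ\tilde\Phi^{[v]}$ agree on a set of positive measure, hence on $[0,1]$ by Lemma 1(i). Proposition 2 gives $\varphi^{[u]}=\tilde\varphi^{[v]}$, that is,
$$L=\tilde L,\qquad q(z^u)=\tilde q(z^v). \tag{10}$$

We can now apply Proposition 1(i) to $Q_1-Q_2$. For almost every $x$ in our interval and all $w\in W^{[u]}$,
$$\alpha Q(\Phi(ax+b)+Bw)+\beta=\tilde Q(\tilde\Phi(x)+\tilde Bw). \tag{11}$$
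The terms quadratic in $w$ agree, so $\alpha>0$ and the ranks $d,\tilde d$ are equal. The degrees in (10) give $ud=v\tilde d$. Hence $u=v$, $q=\tilde q$ and $\varphi=\tilde\varphi$. Minimizing (11) over $w$ yields (9).

Finally let $\beta=0$. If $L=1$, then $\mu$ is a positive constant and (9) gives $\alpha=1$. If $L\ge2$, the map $z\mapsto az+b$ permutes the zeros of $\mu$, which form a nonempty finite set of nonreal points. Their largest imaginary part shows that $a=1$, and their largest real part then shows that $b=0$. Therefore $\alpha=1$, and the original $b$ was an integer. ∎

**Remark.** With bandwidth $h$ and grid origin $\theta$, the diagonal of the projection kernel is $h^{-1}D((x-\theta)/h)$. Within the compactly generated class, its values on any set of positive measure determine the MRA and $h$: take $\alpha=a$ and $\beta=0$ in Theorem 2. If linear functions are reproduced, that is, if $L\ge2$, they also determine $\theta$ modulo $h$.

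## 5. Band limited kernels with constant diagonal

Giné and Madych call a scaling function *standard* if it decays rapidly, has integral one, and has translates that sum to one. Uniqueness fails in this larger class.

**Theorem 3.** *There is a real band limited Schwartz function $\phi$ such that the functions $\phi(\cdot-t)$, $0\le t<1$, are standard orthonormal scaling functions of pairwise different MRAs, all with $D\equiv1$.*

**Proof.** We adjust the phase in Meyer's construction (Daubechies, 1992, Chapters 4 and 5). Let $\chi\ge0$ be even and $C^\infty$, equal to one on $[-2\pi/3,2\pi/3]$, positive exactly on $(-4\pi/3,4\pi/3)$, and such that $\sum_k\chi^2(\xi+2\pi k)=1$. Let $\lambda$ be a real zero of the Bessel function $\lambda\mapsto\int_{-\pi}^{\pi}e^{i\lambda\cos\sigma}d\sigma$. Put
$$\omega(s)=\chi(\pi+s)\chi(\pi-s),\qquad\sigma(s)=2\pi\,\frac{\int_0^s\omega}{\int_{\mathbb R}\omega},\qquad\Theta(s)=\lambda(1+\cos\sigma(s)).$$
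Both $\omega$ and $\Theta$ are even, smooth and supported in $[-\pi/3,\pi/3]$. Define $\phi$ by
$$\hat\phi(\xi)=\chi(\xi)\exp\Big(\frac i2\big[\Theta(\xi-\pi)-\Theta(\xi+\pi)\big]\Big).$$
The phase is odd, so $\phi_t=\phi(\cdot-t)$ is a real Schwartz function. Its integer translates are orthonormal, $\hat\phi_t(0)=1$, and $\hat\phi_t(2\pi k)=0$ for $k\ne0$.

Let $m_t$ be the $2\pi$-periodic function equal to $\hat\phi_t(2\xi)/\hat\phi_t(\xi)$ on $[-\pi,\pi]$. It vanishes for $2\pi/3\le|\xi|\le4\pi/3$, so $\hat\phi_t(2\xi)=m_t(\xi)\hat\phi_t(\xi)$ for all $\xi$. Thus $\phi_t$ is a standard scaling function.

The $k$th Fourier coefficient of its diagonal is $(2\pi)^{-1}\int\hat\phi_t(\xi)\hat\phi_t(2\pi k-\xi)\,d\xi$. This is one for $k=0$ and zero for $|k|\ge2$. For $k=1$ it is a multiple of
$$\int\omega(s)e^{i\Theta(s)}ds=\frac{e^{i\lambda}\int_{\mathbb R}\omega}{2\pi}\int_{-\pi}^{\pi}e^{i\lambda\cos\sigma}d\sigma=0 .$$
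Since $D$ is real, $D\equiv1$.

If $\phi_t$ and $\phi_{t'}$ generate the same $V_0$, then $e^{i(t-t')\xi}$ agrees a.e. on $\{\chi>0\}$ with a $2\pi$-periodic function. This set contains neighbourhoods of $\pm\pi$, so $t-t'\in\mathbb Z$. ∎

## 6. Pointwise variances and the integrated squared error

In this section $f_{n,j}$ and $\tilde f_{n,j}$ are built from two *different* compactly generated MRAs with bounded generators. Their kernels are then bounded by $Ce^{-\kappa|x-y|}$ for some $C,\kappa>0$, and their diagonals are bounded above and away from zero. The first formula in (1) holds at every Lebesgue point of any density $f$, by this kernel bound and the identity
$$n\operatorname{Var}f_{n,j}(x)=4^j\int K^2(2^jx,2^jy)f(y)\,dy-(Ef_{n,j}(x))^2 .$$
The second formula follows by integrating this identity in $x$.

**Corollary 1.** *For every density $f$ and almost every $x$ with $f(x)>0$, the empirical distribution of the ratios*
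$$\operatorname{Var}\tilde f_{n,j}(x)\big/\operatorname{Var}f_{n,j}(x),\qquad j\le J,$$
*converges weakly as $J\to\infty$. The limit depends only on the two MRAs, has no atoms, and charges both $(0,1)$ and $(1,\infty)$.*

The ratios do not depend on $n$, and any finitely many that are undefined are omitted. So each estimator has the smaller variance at a positive proportion of the resolution levels.

**Proof.** By (1), the ratio is $(\tilde D/D)(2^jx)+o(1)$. The ergodic theorem for the doubling map identifies the limit as the law of $\tilde D/D$ under Lebesgue measure on $[0,1]$. An atom would contradict Theorem 2. Since $\int_0^1\tilde D=\int_0^1D$, there is mass on both sides of 1. ∎

Although the limits in the CLT and LIL are universal, a single density suffices for their centering constants to separate all the MRAs considered in this section. Put $\Delta_j=n2^{-j/2}(C_{n,j}-\tilde C_{n,j})$, which does not depend on $n$.

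**Corollary 2.** *There is a density $f$, supported on $[0,1]$ and Hölder continuous there of every order less than $1/2$, such that*
$$\limsup_{j\to\infty}\,j^{-1/2}|\Delta_j|>0$$
*for every pair of different compactly generated MRAs with bounded generators. For densities supported on $[0,1]$ and Hölder continuous there of some order greater than $1/2$, one always has $\Delta_j\to0$.*

**Proof.** The function $P=D-\tilde D$ is bounded and periodic with mean zero, and $P\ne0$ by Theorem 2. By (1),
$$\Delta_j=2^{j/2}\int_0^1P(2^jx)f(x)\,dx+O(2^{-j/2}).$$
If $f$ is Hölder of order $\gamma$, comparing it with a constant on each period shows that the integral is $O(2^{-j\gamma})$. This proves the last assertion.

Let $e_1,e_2,\dots$ list the functions $\cos2\pi mx$ and $\sin2\pi mx$, $m\ge1$, each infinitely often, with the frequency $m$ of $e_k$ at most $k$. Put
$$f(x)=1+\sum_{k\ge1}k\,2^{-2k^2}e_k(2^{4k^2}x),\qquad0\le x\le1 .$$
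This is a density, since $\sum_kk2^{-2k^2}<1$. It has the stated regularity, since $\sum_kk2^{-2k^2}(k2^{4k^2})^\gamma<\infty$ for $\gamma<1/2$.

Take $j=4k^2$. The constant term and the terms before the $k$th have frequencies below $2^j$, so they are orthogonal to $P(2^jx)$. The later terms contribute $o(1)$ to $\Delta_j$. Hence
$$\Delta_{4k^2}=k\int_0^1Pe_k+o(1).$$
Some Fourier coefficient of $P$ is nonzero, and the corresponding function occurs infinitely often in the list. ∎

For $j_n=\lfloor\delta\log_2n\rfloor$ with $\delta>0$, the sequence $j_n$ takes every large integer value, and $\sqrt{j_n}$ outgrows $\sqrt{\log\log n}$. So for this $f$, whenever the CLT and the LIL hold along such a sequence, both fail if $C_{n,j_n}$ is replaced by the centering of any other of these MRAs.
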